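# The price of heavy tails in high-dimensional mean testing is $\log p\,(\log\log p)^2$ observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many extra observations are needed to test a hypothesis about a $p$-dimensional mean when standard Gaussian errors are replaced by independent errors of unknown law and variance at most one. The price is additive. For arbitrary null and alternative sets and every $t$, whatever can be tested with $t$ Gaussian observations can be tested with $t+C\log p\,(\log\log p)^2$ heavy-tailed observations. Error probabilities at most double, up to a polynomially small term. This order is exact, including the iterated logarithm: for every $t$ between $\log^3p$ and $p^{1/4}$, we construct a problem that requires it, even under bounded noise with unit variance.

Both bounds come from determining the largest Hermite degree that a Gaussian posterior mean can have. As an application, the Gaussian separation for testing a mean change in an arbitrary cone is attained under two moments, with its leading constant, once the change is much further than $\log(p\log n)\{\log\log(p\log n)\}^2$ from the endpoints.

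## 1 Introduction

This paper measures the effect of heavy tails on high-dimensional testing in units of observations. Consider the model
$$X_i=\theta+E_i\in\mathbb R^p,\qquad i=1,\dots,n,\tag{1}$$
and write $P_e$ for the law of the $p\times n$ error matrix. Given arbitrary disjoint sets $\Theta_0,\Theta_1\subseteq\mathbb R^p$, we test $\mathrm H_0:\theta\in\Theta_0$ against $\mathrm H_1:\theta\in\Theta_1$. Tests take values in $[0,1]$, and all procedures may be randomised. The minimax testing error over a noise class $\mathcal Q$ is
$$\mathcal R_{\mathcal Q}(n):=\inf_\phi\Big\{\sup_{P_e\in\mathcal Q}\sup_{\theta\in\Theta_0}\mathbb E_{\theta,P_e}\phi+\sup_{P_e\in\mathcal Q}\sup_{\theta\in\Theta_1}\mathbb E_{\theta,P_e}(1-\phi)\Big\}.\tag{2}$$

**Definition 1 (Noise classes).** In each of the following classes, the entries of the error matrix are independent and centred, and need not be identically distributed.

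- In $\mathcal V$ they have variance at most one.
- In $\mathcal B$ they have variance one and lie in $[-3,3]$.
- In $\mathcal N$ they are standard normal.

Li, Chen, Wang and Yu (2023) compare heavy-tailed and Gaussian noise in the problem of testing for a sparse mean change. They prove that heavy tails can raise the minimax separation by a power of $p$ when the change may lie next to an endpoint. They also find that most of this loss disappears when the change is a logarithmic number of observations away from the endpoints. This suggests that the loss could be a fixed number of observations, whatever the sample size and whatever the hypothesis. We make the question precise as follows.

**Definition 2 (Price of a noise class).** The price $\Delta_{\mathcal Q}(p,t)$ is the least integer $D\ge0$ such that, for all disjoint $\Theta_0,\Theta_1\subseteq\mathbb R^p$,
$$\mathcal R_{\mathcal N}(t)\le 1/10\quad\Longrightarrow\quad\mathcal R_{\mathcal Q}(t+D)\le 1/4 .$$

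### 1.1 Main results and outline

For $x\ge16$, put $\Lambda(x):=\log x\,(\log\log x)^2$. Let $\mathcal B\subseteq\mathcal Q\subseteq\mathcal V$. This covers the sub-Weibull classes $\mathcal G^\otimes_{\alpha,K}$ and the finite moment classes $\mathcal P^\otimes_{\alpha,K}$ of Li et al., for $K$ large enough in terms of $\alpha$. We prove that, for all large $p$,
$$\Delta_{\mathcal Q}(p,t)\lesssim\Lambda(p)\qquad\text{for every }t\ge1,\tag{3}$$
$$\Delta_{\mathcal Q}(p,t)\asymp\Lambda(p)\qquad\text{for }\log^3p\le t\le p^{1/4}.\tag{4}$$

The bound (3) does not grow with $t$, and no structure is imposed on the hypotheses. It therefore says more than equality of rates or of leading constants. However sharp a Gaussian phase transition in the sample size may be, heavy tails delay it by $O(\Lambda(p))$ observations. By (4), the factor $(\log\log p)^2$ cannot be removed. Moreover, in the worst case over problems, two moments cost no more than bounded noise does.

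Section 2 gives the upper bound, which also holds for estimation under squared error. Section 3 gives the lower bound. Section 4 treats change points at unknown locations. Proofs are in the appendices.

### 1.2 Relation to existing literature

Comparing procedures by a difference of sample sizes goes back to Hodges and Lehmann (1970). The nearest precedent for (3) is Catoni (2012), whose estimator of a scalar mean obeys the Gaussian deviation bound at level $\delta$ with $n$ replaced by $n-2\log(1/\delta)$.

High-dimensional results concern particular tasks and hold up to constant or logarithmic factors. Examples are Euclidean mean estimation (Lugosi and Mendelson, 2019), uniform mean estimation (Bartl and Mendelson, 2025), sparse sequence models (Comminges et al., 2021) and sparse change points (Li et al., 2023). Aden-Ali et al. (2026) show that the Gaussian rate for $\ell_\infty$ estimation sets in at $n\asymp\log p$. We know of no earlier additive comparison that holds for all hypotheses, and of no earlier lower bound of the form (4).

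Several of our tools are classical.

- Approximating a function by a polynomial and estimating the polynomial without bias is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We implement it with the U-statistics of Hoeffding (1948).
- Ding, Hopkins and Steurer (2020) use multilinear statistics against heavy tails. Kunisky (2020) compares exponential families degree by degree under a product null. The weights (7) below are of the same kind as his binomial coefficients.
- Replacing coordinates one at a time is the tensorisation argument for the less noisy order (Körner and Marton, 1977; see Makur and Polyanskiy, 2018). Teh and Polyanskiy (2023) give a related comparison of Poisson and Gaussian channels.
- The last step of our lower bound is wiretap coding (Wyner, 1975; Csiszár and Körner, 1978).
- The iterated logarithm comes from the logarithm in Markov's inequality for the weight $e^{-|x|}$ (Nevai and Totik, 1986). Our smoothing kernel follows Ingham (1934). We prove the versions that we need.

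The new ingredients are a sharp bound on the Hermite degree of Gaussian posterior means and the identification of that degree with the price.

### 1.3 Notation

Write $[d]=\{1,\dots,d\}$ and $(k)_i=k(k-1)\cdots(k-i+1)$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of a Euclidean space of any finite dimension. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

Put $\operatorname{mmse}(T\mid Y)=\mathbb E|T-\mathbb E(T\mid Y)|^2$. For a positive function $W$ on $\mathbb R$, let $\|u\|_W^2=\int|u|^2W$. The spectrum of $u$ is the support of its Fourier transform $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$.

Let $\gamma$ be the standard normal density. Suppose $u$ is smooth and its derivatives have polynomial growth. The coefficients of $u(\vartheta+\cdot)$ in the orthonormal Hermite basis are $a_k(u;\vartheta):=(u*\gamma)^{(k)}(\vartheta)/\sqrt{k!}$, and Parseval's identity gives
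$$\sum_{k\ge0}(k)_i\,|a_k(u;\vartheta)|^2=\int|u^{(i)}(y)|^2\gamma(y-\vartheta)\,dy,\qquad i\ge0.\tag{5}$$

## 2 Testing under finite variance noise distributions

### 2.1 An additive comparison

We allow the sample size to vary between coordinates. In the Gaussian experiment, we observe independent $Y(j)\sim N(\theta(j),1/t_j)$ for $j\in[p]$, where $t_j>0$. When all $t_j=t$, this is a sufficient statistic for $t$ Gaussian observations from (1). In the heavy-tailed experiment, we observe $X_i(j)=\theta(j)+E_i(j)$ for $i\in[n_j]$ and $j\in[p]$, with $P_e\in\mathcal V$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold whenever $\delta\in(0,1)$ and*
$$n_j\ge t_j+C_0\Lambda(16p/\delta)\qquad\text{for all }j\in[p].$$

*(a) Let $\Theta\subseteq\mathbb R^p$ and $T:\Theta\to\mathbb B$. For every estimator $\hat T(Y)$ there is an estimator $\tilde T(X)$ such that, for all $\theta\in\Theta$ and $P_e\in\mathcal V$,*
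$$\mathbb E_{\theta,P_e}|\tilde T-T(\theta)|^2\le\mathbb E_\theta|\hat T-T(\theta)|^2+\delta/2.$$

*(b) Let $\Theta_0,\Theta_1\subseteq\mathbb R^p$ be disjoint. For every test $\phi_0(Y)$ there is a test $\phi(X)$ such that, for all $P_e\in\mathcal V$,*
$$\mathbb E_{\theta,P_e}\phi\le2\,\mathbb E_\theta\phi_0+\delta\quad(\theta\in\Theta_0),\qquad\mathbb E_{\theta,P_e}(1-\phi)\le2\,\mathbb E_\theta(1-\phi_0)+\delta\quad(\theta\in\Theta_1).$$

Part (b) with $\delta=1/40$ gives (3). Taking $\delta$ to be a fixed negative power of $p$ changes only the constant. Part (a) has no multiplicative loss at all. By taking $T$ to be an indicator vector, it also covers choices among finitely many hypotheses, such as support recovery.

**Remark 1.** Theorem 1 cannot be proved by converting the data into approximately Gaussian data, because it fails for general bounded losses. Let $n=o(\sqrt p)$ and $b=1/(8n)$, and let $\theta$ be uniform on $\{\pm b\}^p$. The task is to output a sign vector whose empirical correlation with $\operatorname{sign}\theta$ is at least $b/4$.

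The signs of a single Gaussian observation have expected correlation at least $b/2$, so they succeed with probability tending to one. Now let $X_i(j)$ equal $\operatorname{sign}\theta(j)/b$ with probability $b^2$, and zero otherwise. This noise lies in $\mathcal V$. It reveals each sign with probability at most $nb^2=b/8$ and leaves the other signs uniform. Every procedure then has correlation at most $b/8+O_{\mathbb P}(p^{-1/2})$, and so fails.

### 2.2 Construction of the procedure

Theorem 1 follows by applying the next result to one coordinate at a time and then using a minimax theorem.

**Proposition 2.** *There is an absolute constant $C_*$ with the following property. Let $L\ge e$, $\tau>0$ and $n\ge\tau+C_*L\log^2L$. Let $T\in\mathbb B$ and $\vartheta\in\mathbb R$ be functions of a random element $\Xi$ with finitely many values. Given $\Xi$, let $Y\sim N(\vartheta,1)$, and let $Z_1,\dots,Z_n$ be independent with mean $\vartheta$ and variance at most $\tau$. Then*
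$$\operatorname{mmse}(T\mid Z_1,\dots,Z_n)\le\operatorname{mmse}(T\mid Y)+e^{-L}.$$

To construct the estimator, we approximate the Gaussian posterior mean by a function $\tilde g$ with bounded spectrum. With $f=\tilde g*\gamma$, we set
$$h_z:=\sum_{k=0}^K\frac{f^{(k)}(z)}{k!}\,U_k(z),\qquad U_k(z):=\binom nk^{-1}\sum_{S\subseteq[n],\,|S|=k}\ \prod_{i\in S}(Z_i-z).\tag{6}$$
This statistic barely depends on the centre $z$. We can therefore estimate $z$ from the same observations, and no data are lost to sample splitting.

At $z=\vartheta$, the $k$th term of (6) has second moment at most $w_k|a_k(\tilde g;\vartheta)|^2$, where
$$w_k:=\tau^k/(n)_k.\tag{7}$$
For large $n$, we have $w_k\le1$ roughly when $k\le2(n-\tau)$. Informally, then, Hermite degree $k$ costs $k/2$ observations.

It remains to see how large the degree of a posterior mean can be. Prior atoms at $\pm R$, with $R\asymp\sqrt L$, produce a factor $1/\cosh(Ry)$, which has frequency $R$ and degree $R^2$. The numerator of the posterior mean can raise the frequency by a factor $\log R$. We show that it can do no more, which gives degree $L\log^2L$.

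## 3 Optimality under bounded noise distributions

**Theorem 3.** *There are an absolute constant $c>0$ and a sequence $\alpha_p\to0$ with the following property. For all large $p$ and every integer $t$ with $\log^3p\le t\le p^{1/4}$, there are disjoint finite sets $\Theta_0,\Theta_1\subset\mathbb R^p$ such that*
$$\mathcal R_{\mathcal N}(t)\le\alpha_p\qquad\text{and}\qquad\mathcal R_{\mathcal B}\big(t+\lfloor c\Lambda(p)\rfloor\big)\ge1-\alpha_p.$$

Together with (3), this proves (4). It also shows that sample sizes are meaningful at this resolution. For the problem in Theorem 3, the minimax error over $\mathcal V$ falls from nearly one to nearly zero within $O(\Lambda(p))$ observations, although $t$ may be a power of $p$.

The proof has three steps. We first use Meixner–Pollaczek polynomials to build a posterior mean of degree $\Lambda(p)$. We then show that a three-point noise law carries slightly less information about it than Gaussian noise does. Finally, a random code across the $p$ coordinates amplifies this small deficit. The observations are i.i.d. over time, and the noise law depends on $\theta$, as (2) permits.

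## 4 Extensions to change point testing

Now let $X_i=\theta_i+E_i$ for $i\in[n]$. Under the null, $\theta_1=\dots=\theta_n$. Under the alternative, $\theta_i=\mu_1$ for $i\le t_0$ and $\theta_i=\mu_2\ne\mu_1$ for $i>t_0$. If $t_0$ is known, Theorem 1 applies to $(\mu_1,\mu_2)\in\mathbb R^{2p}$. A union bound over $t_0$ gives the following additive statement.

**Corollary 4.** *Let $\delta\in(0,1)$. Suppose that an arbitrary family of single change alternatives has Gaussian minimax testing error $\varepsilon$. Lengthen both segments of every signal by $\lceil C_0\Lambda(32pn/\delta)\rceil$ observations. Then the minimax testing error over $\mathcal V$ is at most $2n\varepsilon+\delta$.*

The factor $n$ can be exchanged for a small increase in signal strength. Let $\mathcal C\subseteq\mathbb R^p$ be any set closed under positive scaling, such as the sparse vectors, the group-sparse vectors or the low-rank matrices. Write $\mathcal R_{\mathcal Q,\mathrm{res}}(\rho,t^{\mathrm{res}})$ for the minimax error against the alternatives with
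$$\mu_1-\mu_2\in\mathcal C,\qquad\frac{t_0(n-t_0)}n|\mu_1-\mu_2|^2\ge\rho^2,\qquad\min(t_0,n-t_0)\ge t^{\mathrm{res}}.$$

**Theorem 5.** *There is an absolute constant $C$ such that, for all $\mathcal C$, $\rho>0$, $\eta\in(0,1]$ and $\delta\in(0,1)$,*
$$\mathcal R_{\mathcal V,\mathrm{res}}\big(\sqrt{1+\eta}\,\rho,\ t^{\mathrm{res}}\big)\le\frac{28}\eta\,\mathcal R_{\mathcal N,\mathrm{res}}\big(\rho,\ t^{\mathrm{res}}/2\big)+\delta,$$
*provided that $t^{\mathrm{res}}\ge C\eta^{-1}\Lambda\big(16p\log(8n)/(\eta\delta)\big)$.*

For $s$-sparse changes at any location, Liu, Gao and Samworth (2021, Theorem 1) show that the Gaussian minimax rate for $\rho^2$ is
$$\begin{cases}\sqrt{p\log\log(8n)},&s\ge\sqrt{p\log\log(8n)},\\ \max\big[s\log\{eps^{-2}\log\log(8n)\},\ \log\log(8n)\big],&\text{otherwise.}\end{cases}\tag{8}$$
Theorem 5 attains (8) for every $s$ under two moments, once $t^{\mathrm{res}}\gtrsim\Lambda(16p\log(8n))$. For comparison, Li et al. (2023, Section 6.4) obtain $s\{\log(ep/s)+\log\log(8n)\}$ under four moments, with a somewhat smaller $t^{\mathrm{res}}$.

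Leading constants also carry over. If $s^2/(p\log\log n)\to\infty$, the Gaussian error vanishes at $\rho=\xi(p\log\log n)^{1/4}$ for every $\xi>\sqrt2$ (Liu et al., 2021, Theorem 5). The same then holds over $\mathcal V$ when $t^{\mathrm{res}}/\Lambda(16p\log(8n))\to\infty$.

## 5 Discussion

Under independent noise with bounded variance, the worst-case price of heavy tails is of order $\log p\,(\log\log p)^2$ observations. Three questions remain.

**Computation.** The procedures in Theorem 1 come from a minimax theorem. We do not claim that they are efficient, even when the Gaussian procedure is.

**Simple nulls and small samples.** Both hypotheses in Theorem 3 are composite. We do not know whether the factor $(\log\log p)^2$ is needed when $\Theta_0$ is a point, or in Theorem 5. Outside the range in (4), we prove only the upper bound.

**Spatial dependence.** The coordinatewise replacement uses independence of the rows of the error matrix. Our argument does not cover dependent coordinates.

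# Appendices

Appendix A proves the upper bounds, Appendix B the lower bound, and Appendix C the results of Section 4. Appendix D contains two analytic lemmas used in Appendix A.

## A Proofs of results in Section 2

### A.1 Proof of Proposition 2

By enlarging $C_*$, we may assume that $L$ exceeds a large absolute constant. By enlarging $\tau$, we may assume that $n=\tau+D$ with $D=C_*L\log^2L$. In particular, $n\ge L$. Put $R=\sqrt L$ and $\epsilon=e^{-2L}$. None of the other constants below depends on $C_*$.

**Step 1: derivatives of the posterior mean.** Take $\psi$, $A$ and $\omega$ from Lemma 7. Let $Y^*$ be $\vartheta$ plus independent noise with density $\psi$, and set
$$\Pi(y)=\mathbb E\,\psi(y-\vartheta),\qquad F(y)=\mathbb E\,T\psi(y-\vartheta),\qquad g=F/\Pi,\qquad G=\|g'\|_\Pi.$$
Then $Y^*$ has density $\Pi$, and $g(Y^*)=\mathbb E(T\mid Y^*)$.

For real $y$ and complex $|w|\le1/(2AR)$, Lemma 7(b) gives $|\psi(y+w)-\psi(y)|\le\psi(y)/2$. Hence $|\Pi(y+w)|\ge\Pi(y)/2$ and $|F(y+w)|\le3\Pi(y)/2$. Cauchy's estimates give, on $\mathbb R$,
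$$|g^{(k)}|\le3\,k!\,(2AR)^k,\qquad|(\Pi^{-2})^{(k)}|\le4\,k!\,(2AR)^k\,\Pi^{-2}.\tag{9}$$

Write $g'=N\Pi^{-2}$, where $N=F'\Pi-F\Pi'$ is integrable with spectrum in $[-16R,16R]$. By Lemma 7(c), both $\Pi$ and $\Pi^{-3}$ are admissible weights in Lemma 8. Since $\|N\|_{\Pi^{-3}}=G$, Lemma 8(b) gives
$$\|N^{(k)}\Pi^{-2}\|_\Pi=\|N^{(k)}\|_{\Pi^{-3}}\le(CR\log L)^kG.$$
Leibniz's rule and (9) now yield the key estimate: for every $m\ge1$,
$$\|g^{(m+1)}\|_\Pi\le4G\sum_{k=0}^m\binom mk(2ARm)^k(CR\log L)^{m-k}\le4\{CR(m+\log L)\}^m\,G.\tag{10}$$
It matters that this bound is proportional to $G$, which may be exponentially small in $L$.

**Step 2: approximation with bounded spectrum.** Let $m=\lceil4\log n\rceil$ and $\Omega=C_1R\log n$. Take $\kappa$ from Lemma 8, put $Hu=u-\kappa*u$, and define $\tilde g=g-H^mg$. The operator $H$ commutes with differentiation. If $C_1$ is large enough, Lemma 8(a) and (10) give, for $i=0,1,2$,
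$$\|\tilde g^{(i)}-g^{(i)}\|_\Pi\le(C/\Omega)^m\|g^{(m+i)}\|_\Pi\le Ce^{-m}R\log n\cdot G\le n^{-2}G.\tag{11}$$

Since $\tilde g=\kappa*\sum_{l<m}H^lg$, its spectrum lies in $[-5\Omega,5\Omega]$. Also $\|\tilde g\|_\infty\le1+C^m\le n^{C_2}$. Put $f=\tilde g*\gamma$. Bernstein's classical inequality states that $\|u'\|_\infty\le b\|u\|_\infty$ for bounded $u$ with spectrum in $[-b,b]$. Therefore
$$\|f^{(k)}\|_\infty\le n^{C_2}(5\Omega)^k.\tag{12}$$

Set $K=\lceil(10e^2\Omega)^2\rceil$, so that $L\log^2n\le K\le C_3L\log^2n$. For large $L$, the product of $e^{-K}$ with any fixed powers of $K$ and $n$ is at most $\epsilon$. Write $a_k=a_k(\tilde g;\vartheta)$. By (12) and $k!\ge(k/e)^k$,
$$\sum_{k>K}k|a_k|^2\le n^{2C_2}\sum_{k>K}ke^{-k}\le\epsilon.\tag{13}$$

**Step 3: the weights.** Suppose $C_*\ge128C_3$. We claim that $K\le n$ and that, for some $\beta\in[n^{-2},1]$,
$$w_k\le2\quad\text{and}\quad w_k\le1-\beta\Big\{k-\frac{2k(k-1)}D\Big\},\qquad1\le k\le K.\tag{14}$$

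If $K\le D/2$, each factor $\tau/(n-i)$ of $w_k$ is at most $\tau/(\tau+1)\le1-1/n$. Thus $w_k\le1-k/n^2$, and (14) holds with $\beta=n^{-2}$.

If $K>D/2$, then $\log n>8\log L$, so $K^2\le C_3^2n^{1/4}\log^4n\le n/2$. In particular $kD/n\le1$, and
$$w_k=\Big(1-\frac Dn\Big)^k\prod_{i<k}\Big(1-\frac in\Big)^{-1}\le\Big(1-\frac{kD}{2n}\Big)\Big(1+\frac{k(k-1)}n\Big).$$
This gives (14) with $\beta=D/(2n)$.

**Step 4: the risk at the true centre.** Given $\Xi$, the variables $U_k(\vartheta)$ in (6) are orthogonal. They are centred for $k\ge1$, and their second moments are at most $\tau^k/\binom nk=k!\,w_k$. Hence, by (5), (13) and (14),
$$\begin{aligned}\mathbb E|h_\vartheta-T|^2&\le\mathbb E\Big\{|a_0-T|^2+\sum_{k=1}^Kw_k|a_k|^2\Big\}\\&\le\mathbb E|\tilde g(Y)-T|^2-\beta\Big\{\mathbb E|\tilde g'(Y)|^2-\epsilon-\frac2D\,\mathbb E|\tilde g''(Y)|^2\Big\}.\end{aligned}\tag{15}$$

We bound the three expectations using $\gamma\le(1+\epsilon)\psi$ and $\psi\le\gamma+\epsilon q$, which follow from Lemma 7(a). Applying the Gaussian Bayes rule to $Y^*$ shows that $\operatorname{mmse}(T\mid Y^*)\le\operatorname{mmse}(T\mid Y)+4\epsilon$. By orthogonality of conditional expectation and (11),
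$$\mathbb E|\tilde g(Y)-T|^2\le(1+\epsilon)\big\{\operatorname{mmse}(T\mid Y^*)+\|\tilde g-g\|_\Pi^2\big\}\le\operatorname{mmse}(T\mid Y)+5\epsilon+2n^{-4}G^2.$$
By (9) and (11),
$$\mathbb E|\tilde g'(Y)|^2\ge\tfrac12\big(G^2-\epsilon\|g'\|_\infty^2\big)-2n^{-4}G^2\ge G^2/3-CL\epsilon.$$
By (10) with $m=1$ and (11),
$$\mathbb E|\tilde g''(Y)|^2\le C_4L\log^2L\cdot G^2.$$

If $C_*\ge12C_4$, the last brace in (15) is at least $G^2/6-CL\epsilon$. Since $\beta/6\ge2n^{-4}$ and $\beta\le1$, we conclude that
$$\mathbb E|h_\vartheta-T|^2\le\operatorname{mmse}(T\mid Y)+CL\epsilon.\tag{16}$$

**Step 5: estimating the centre.** We have $U_k'=-kU_{k-1}$. The derivative of (6) therefore telescopes, and
$$\partial_zh_z=\frac{f^{(K+1)}(z)}{K!}U_K(z),\qquad U_K(\vartheta+v)=\sum_{k=0}^K\binom Kk(-v)^{K-k}U_k(\vartheta).$$
By (14), $U_k(\vartheta)$ has $L^2$ norm at most $\sqrt2K^{k/2}$. So $\sup_{|v|\le\sqrt K}|U_K(\vartheta+v)|$ has $L^2$ norm at most $\sqrt2(2\sqrt K)^K$. Let $S=\sup_{|z-\vartheta|\le\sqrt K}|h_z-h_\vartheta|$. By (12),
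$$\mathbb ES\le\sqrt{2K}\,n^{C_2}\,5\Omega\Big(\frac{10e\Omega}{\sqrt K}\Big)^K\le\sqrt{2K}\,n^{C_2}\,5\Omega\,e^{-K}\le\epsilon.$$

Let $\hat z$ be the median of the means of $\ell=\lceil16L\rceil$ disjoint groups of $\lfloor n/\ell\rfloor$ observations. Given $\Xi$, each group mean has variance at most $2\ell$. It is thus within $\sqrt{8\ell}\le\sqrt K$ of $\vartheta$ with probability at least $3/4$. Hoeffding's inequality gives $\mathbb P(|\hat z-\vartheta|>\sqrt K)\le e^{-\ell/8}\le\epsilon$.

Let $\hat h$ be the projection of $h_{\hat z}$ onto $\mathbb B$. Its loss is always at most $4$. When $|\hat z-\vartheta|\le\sqrt K$, its loss is at most $|h_\vartheta-T|^2+4S$. By (16),
$$\mathbb E|\hat h-T|^2\le\operatorname{mmse}(T\mid Y)+CL\epsilon+8\epsilon\le\operatorname{mmse}(T\mid Y)+e^{-L}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

**(a)** Put $L=\log(16p/\delta)$. Round each $\sqrt{t_j}X_i(j)$ to a neighbouring integer $Z_i(j)$, independently and without bias. The result has mean $\sqrt{t_j}\theta(j)$ and variance at most $t_j+1/4$. Write $Z(j)$ for the $j$th row. The array $Z$ lies in a countable set $\mathcal Z$.

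Let $\Xi=(\theta,P_e)$ have a finitely supported prior on $\Theta\times\mathcal V$. Generate $Z$ and $Y$ independently given $\Xi$, and put
$$O_j=\big(Z(1),\dots,Z(j-1),Y(j+1),\dots,Y(p)\big).$$
Given $\Xi$, the pair $(Z(j),Y(j))$ is independent of $O_j$. With $C_0=C_*+1$, we may therefore apply Proposition 2 under the posterior law of $\Xi$ given $O_j$. This gives
$$\operatorname{mmse}(T\mid O_j,Z(j))\le\operatorname{mmse}(T\mid O_j,Y(j))+e^{-L}.$$
Summing over $j$ yields
$$\operatorname{mmse}(T\mid Z)\le\operatorname{mmse}(T\mid Y)+\delta/16.\tag{17}$$

We may assume that $\hat T\in\mathbb B$. For $h:\mathcal Z\to\mathbb B$ and a finitely supported prior $\lambda$, define
$$\Psi(h,\lambda)=\int\big\{\mathbb E_{\theta,P_e}|h(Z)-T(\theta)|^2-\mathbb E_\theta|\hat T-T(\theta)|^2\big\}\,d\lambda.$$
The set $\mathbb B^{\mathcal Z}$ is convex, and compact in the product topology. The function $\Psi$ is continuous and convex in $h$, and affine in $\lambda$. Under these conditions, the minimax theorem of Fan (1953) gives $\min_h\sup_\lambda\Psi=\sup_\lambda\min_h\Psi$. By (17), the right side is at most $\delta/16$. Take $\tilde T=h(Z)$ for a minimiser $h$.

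**(b)** Apply (a) with $\Theta=\Theta_0\cup\Theta_1$, $T=\mathbf 1_{\Theta_1}$ and $\hat T=\phi_0$, and clip $\tilde T$ to $[0,1]$. Put $\phi=2\tilde T^2$ if $\tilde T\le1/2$, and $\phi=1-2(1-\tilde T)^2$ otherwise. Then $|\phi-T|\le2(\tilde T-T)^2$, while $(\phi_0-T)^2\le|\phi_0-T|$. The claim follows. $\blacksquare$

## B Proof of the lower bound in Section 3

### B.1 A posterior mean of high degree

**Lemma 6.** *For all large $R$, there are a finitely supported probability measure $\sigma$ on $[-R,R]$, a signed measure $\nu$ with $\nu(\mathbb R)=0$ and $|\nu|\le\sigma$, and a number $K_0\asymp R^2\log^2R$ with the following property. Put $\Pi=\sigma*\gamma$, $g=(\nu*\gamma)/\Pi$ and $\chi_{\mathcal N}=\|g\|_\Pi^2$. Then, for an absolute $c_1>0$,*
$$\chi_{\mathcal N}\ge e^{-2R^2},\qquad\int\sum_{k\ge K_0}a_k(g;\vartheta)^2\,\sigma(d\vartheta)\ge c_1\chi_{\mathcal N}.$$

*Proof.* **Step 1: a polynomial with a large derivative.** Let $\|\cdot\|$ be the $L^2$ norm for the density $\frac12\operatorname{sech}(\pi x/2)$, whose moment generating function is $1/\cos s$. Define the Meixner–Pollaczek polynomials by
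$$\sum_{k\ge0}P_k(x)z^k=(1+z^2)^{-1/2}e^{x\arctan z}.$$
The product of the generating functions at $z$ and $z'$ has expectation $1/(1-zz')$, so the $P_k$ are orthonormal. Differentiating in $x$ and in $z$ gives
$$P_k'=\sum_{0\le i<k/2}\frac{(-1)^i}{2i+1}P_{k-1-2i},\qquad xP_k=(k+1)P_{k+1}+kP_{k-1}.$$

Let $d=\lfloor\sqrt R\rfloor$. By these identities, every polynomial $Q$ of degree less than $2d$ satisfies
$$\|Q'\|\le(1+\log d)\|Q\|,\qquad\|xQ\|\le4d\|Q\|.\tag{18}$$
The recurrence also shows that the absolute values of the coefficients of $P_k$ sum to at most one.

Put $S=d^{-1/2}\sum_{j=0}^{d-1}(-1)^jP_{2j+1}$. This is an odd polynomial with $\|S\|=1$, and
$$S'=d^{-1/2}\sum_{l=0}^{d-1}(-1)^lP_{2l}\sum_{i=0}^{d-1-l}\frac1{2i+1}.$$
Hence $\|S'\|\asymp\log R$. By (18), $\|S''\|\lesssim\log^2R$.

**Step 2: its Hermite degree.** Let $\sigma_0$ be uniform on $\{-R,R\}$, so that $\Pi_0(y):=(\sigma_0*\gamma)(y)=e^{-R^2/2}\gamma(y)\cosh(Ry)$. With $x=2Ry/\pi$, put
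$$F_0(y)=e^{-R^2}\gamma(y)S(x),\qquad g_0=F_0/\Pi_0=e^{-R^2/2}S(x)\operatorname{sech}(Ry).$$
For $Q$ of degree less than $2d$, the bounds $1-y^2/2\le e^{-y^2/2}\le1$ and (18) give
$$\big\|e^{-R^2/2}Q(x)\operatorname{sech}(Ry)\big\|_{\Pi_0}^2\asymp M_0\|Q\|^2,\qquad M_0:=e^{-3R^2/2}/R.$$
The first two derivatives of $\operatorname{sech}$ are bounded in modulus by $\operatorname{sech}$. For large $R$, it follows that
$$\|g_0\|_{\Pi_0}^2\asymp M_0,\qquad\|g_0'\|_{\Pi_0}^2\asymp M_0R^2\log^2R,\qquad\|g_0''\|_{\Pi_0}^2\lesssim M_0R^4\log^4R.$$

Consider the law on $k\ge0$ proportional to $\int a_k(g_0;\vartheta)^2d\sigma_0$. By (5), its mean is of order $R^2\log^2R$ and its second moment is $O(R^4\log^4R)$. Let $K_0$ be half its mean. The Paley–Zygmund inequality gives
$$\int\sum_{k\ge K_0}a_k(g_0;\vartheta)^2\,d\sigma_0\gtrsim M_0.\tag{19}$$

**Step 3: realisation by a prior.** Put $\eta=e^{-R}$, $\tilde x=2R\sinh(\eta y)/(\pi\eta)$ and $F(y)=e^{-R^2}\gamma(y)S(\tilde x)$. Expand $S(\tilde x)$ in exponentials and use $\gamma(y)e^{ay}=e^{a^2/2}\gamma(y-a)$. This shows that $F=\nu*\gamma$ for a signed measure $\nu$ on $\{j\eta:|j|<2d\}\subset[-1,1]$, with
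$$|\nu|(\mathbb R)\le e^{-R^2+1/2}\sqrt d\,(R/\eta)^{2d}=e^{-R^2+O(R^{3/2})}.$$
Since $F$ is odd, $\nu(\mathbb R)=0$. Let $\sigma=\{1-|\nu|(\mathbb R)\}\sigma_0+|\nu|$. We have $|\nu|*\gamma\le2e^{R^2/2}|\nu|(\mathbb R)\Pi_0$, so $\Pi/\Pi_0\to1$ uniformly as $R\to\infty$.

Next, $|x|$ and $|\tilde x|$ are at most $Re^{|y|}$, and $|\tilde x-x|\le\eta^2Re^{|y|}$. Therefore $|S(\tilde x)-S(x)|\le2d^{3/2}\eta^2(Re^{|y|})^{2d}$. As $4d\le R$,
$$\int(F-F_0)^2/\Pi_0\le8d^3\eta^4R^{4d}e^{-3R^2/2}=o(M_0).$$
Thus $\|g-g_0\|_{\Pi_0}^2=o(M_0)$ and $\chi_{\mathcal N}\asymp M_0$, which gives the first claim.

The square root of the left side of (19) is a seminorm of $g_0$ dominated by $\|\cdot\|_{\Pi_0}$. So (19) also holds for $g$. Since $\sigma\ge\sigma_0/2$, the second claim follows. $\blacksquare$

### B.2 Proof of Theorem 3

Apply Lemma 6 with $R^2=(\log p)/16$, so that $K_0\asymp\Lambda(p)$ and $\chi_{\mathcal N}\ge p^{-1/8}$. Let $D=\lfloor c\Lambda(p)\rfloor$ and $n=t+D$. For large $p$ we have $K_0^2\le t$ and $n\le2t$. All limits below are uniform in $t$.

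We parametrise the mean $\theta$ of one coordinate by $\vartheta=\sqrt t\,\theta\in[-R,R]$. Its Gaussian sample then reduces to one observation from $N(\vartheta,1)$.

**Step 1: the noise.** Define a law on $\{-2,0,2\}$ by
$$Q_\theta(\pm2)=(1\pm\theta)^2/8,\qquad Q_\theta(0)=(3-\theta^2)/4.$$
It has mean $\theta$ and variance one, so the corresponding noise lies in $\mathcal B$.

Write $Q_{\theta+u}/Q_\theta=1+uA_1+u^2A_2$, where $A_1$ and $A_2$ are centred under $Q_\theta$. At $\theta=0$, we have $A_1(x)=x$ and $A_2(x)=(x^2-1)/3$, with Gram matrix $\operatorname{diag}(1,1/3)$. The entries of the Gram matrix are smooth in $\theta$, and the diagonal entries are even in $\theta$. For $|\theta|\le R/\sqrt t$, the Gram matrix is therefore at most $\operatorname{diag}(\zeta,3/8)$ in the positive semidefinite order, where $\zeta=1+CR^2/t$.

It follows that the kernel $(u,v)\mapsto\mathbb E_\theta(Q_{\theta+u}Q_{\theta+v}/Q_\theta^2)$ is dominated by $(1+\zeta uv/4)^4$ in the same order. By the Schur product theorem, the domination persists for $n$th powers. Hence the coefficients of the powers of $u$ in the $n$-sample likelihood ratio have Gram matrix at most $\operatorname{diag}\{\binom{4n}k(\zeta/4)^k\}$.

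Let $W_\vartheta=Q_{\vartheta/\sqrt t}^{\otimes n}$. For any statistic $h$, the function $f(\vartheta)=\int h\,dW_\vartheta$ is a polynomial. By Cauchy–Schwarz, for all real sequences $(x_k)$,
$$\Big(\sum_kx_k\frac{f^{(k)}(\vartheta)}{\sqrt{k!}}\Big)^2\le\int h^2\,dW_\vartheta\cdot\sum_k\lambda_kx_k^2,\qquad\lambda_k:=(4n)_k\Big(\frac\zeta{4t}\Big)^k.\tag{20}$$

Put $D_1=D+CR^2+1$. Then $\lambda_k\le\exp\{(kD_1-k^2/16)/t\}$. We can make $D_1/K_0$ as small as we wish by taking $c$ small and $p$ large. Consequently
$$\lambda_k\le1+\frac{8D_1^2}t\quad\text{for all }k,\qquad\lambda_k\le1-\frac{K_0^2}{64t}\quad\text{for }k\ge K_0.\tag{21}$$

**Step 2: a deficit in one coordinate.** Let $\bar W=\int W_\vartheta\,d\sigma$, and let $h$ be the density of $\int W_\vartheta\,d\nu$ with respect to $\bar W$. Then $|h|\le1$. Put $\chi_{\mathcal B}=\int h^2d\bar W$.

Take $f$ as in Step 1, and let $\tilde f$ be the polynomial with $\tilde f*\gamma=f$. By Parseval's identity,
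$$\chi_{\mathcal B}=\int f\,d\nu=\int\tilde fg\,\Pi=\int\sum_ka_k(g;\vartheta)\frac{f^{(k)}(\vartheta)}{\sqrt{k!}}\,\sigma(d\vartheta).$$
Apply (20) and Cauchy–Schwarz in $\sigma$, followed by (21) and Lemma 6. For small $c$ and large $p$, we obtain
$$\chi_{\mathcal B}\le\int\sum_k\lambda_ka_k(g;\vartheta)^2\,d\sigma\le\chi_{\mathcal N}\Big(1+\frac{8D_1^2}t-\frac{c_1K_0^2}{64t}\Big)\le\Big(1-\frac1t\Big)\chi_{\mathcal N}.\tag{22}$$

**Step 3: amplification.** Let $b=1/(2\sqrt t)$. For $u\in\{\pm1\}^p$, let $\sigma_u=\bigotimes_{j}\{\sigma+u(j)b\nu\}$, which is a probability measure. Let $\ell_u$ be the likelihood ratio of the data under the prior $\sigma_u$ against the prior $\sigma^{\otimes p}$. It is a product of factors $1+u(j)bg$ in the Gaussian experiment, and of factors $1+u(j)bh$ in the three-point experiment.

Draw $u$ uniformly and generate the data under $\sigma_u$. Then $\log\ell_u$ is a sum of $p$ i.i.d. terms. In either experiment, each term has second moment at most $4b^2\chi_{\mathcal N}=\chi_{\mathcal N}/t$. The means are
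$$I_{\mathcal N}=\int\Phi(bg)\,\Pi,\qquad I_{\mathcal B}=\int\Phi(bh)\,d\bar W,\qquad\text{where }\Phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
For $|x|\le1$, we have $x^2/2\le\Phi(x)\le x^2(1+x^2)/2$. So (22) gives $p(I_{\mathcal N}-I_{\mathcal B})\ge5\Gamma$, where $\Gamma:=p\chi_{\mathcal N}/(80t^2)\to\infty$. By Chebyshev's inequality, in either experiment,
$$\mathbb P\big(|\log\ell_u-\mathbb E\log\ell_u|>\Gamma\big)\le\frac{6400\,t^3}{p\chi_{\mathcal N}}\le6400\,p^{-1/8}.\tag{23}$$

Put $M=\lceil e^{pI_{\mathcal B}+2\Gamma}\rceil$, so that $\log M\le pI_{\mathcal N}-2\Gamma$. Draw $u_1,\dots,u_M$ independently and uniformly. We compare the null prior $\sigma^{\otimes p}$ with the alternative prior $M^{-1}\sum_m\sigma_{u_m}$.

*Gaussian experiment.* Let $\phi_0$ reject when $\max_m\ell_{u_m}\ge Me^\Gamma$. By Markov's inequality, its error under the null prior is at most $e^{-\Gamma}$. By (23), its error under the alternative prior, averaged over the $u_m$, is $o(1)$.

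*Three-point experiment.* Generate the data under the null prior. Given the data, the $\ell_{u_m}$ are i.i.d. with mean one. Split each into its parts on $\{\ell_{u_m}\le Me^{-\Gamma}\}$ and on the complement. The average of the first parts has conditional variance at most $e^{-\Gamma}$. Each second part has expectation $o(1)$, by a change of measure and (23). Therefore
$$\mathbb E\Big|M^{-1}\sum_m\ell_{u_m}-1\Big|\le e^{-\Gamma/2}+o(1).$$

We can thus fix $u_1,\dots,u_M$ and $\varepsilon_p\to0$ such that both Bayes errors of $\phi_0$ are at most $\varepsilon_p^2$, and the two three-point mixtures are within $\varepsilon_p$ in total variation.

Among vectors $\theta$ with $\sqrt t\,\theta\in(\operatorname{supp}\sigma)^p$, let $\Theta_0$ contain those with $\mathbb E_\theta\phi_0\le\varepsilon_p$, and $\Theta_1$ those with $\mathbb E_\theta\phi_0\ge1-\varepsilon_p$. Then $\mathcal R_{\mathcal N}(t)\le2\varepsilon_p$. By Markov's inequality, each prior gives its own set mass at least $1-\varepsilon_p$. Hence $\mathcal R_{\mathcal B}(n)\ge1-3\varepsilon_p$. $\blacksquare$

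## C Proofs of results in Section 4

### C.1 Proof of Corollary 4

Take a Gaussian test with worst-case errors $\varepsilon_0$ and $\varepsilon_1$. Fix $t_0$. The two segment averages are sufficient for the model consisting of the null and the alternatives at $t_0$. Apply Theorem 1(b) with $2p$ coordinates and tolerance $\delta/n$. This gives a test $\phi_{t_0}$ for the lengthened sequence with errors at most $2\varepsilon_0+\delta/n$ and $2\varepsilon_1+\delta/n$. The test $\max_{t_0}\phi_{t_0}$ has total error at most $2n(\varepsilon_0+\varepsilon_1)+\delta$. Take the infimum over Gaussian tests. $\blacksquare$

### C.2 Proof of Theorem 5

Let $\phi_0$ be a Gaussian test for $(\rho,t^{\mathrm{res}}/2)$, with worst-case errors $\varepsilon_0$ and $\varepsilon_1$. Put $K=\lceil6/\eta\rceil$ and $\delta'=\delta/(2K+1)$.

For each integer $k\in[K,2K)$, cut $[n]$ into blocks after the points of the grid
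$$\mathcal T_k=\{k2^l:l\ge0\}\cap[t^{\mathrm{res}}/2,\,n/2],$$
ignoring empty grids. There are at most $2\log(8n)$ blocks. Each has length $m\ge t^{\mathrm{res}}/2$, and a block that follows a grid point $\tau$ has $m\ge\tau$.

Discard the first $\lfloor m/K\rfloor$ observations of each block. By the condition on $t^{\mathrm{res}}$, the number retained is at least
$$(1-2/K)m+C_0\Lambda\big(32p\log(8n)/\delta'\big).$$
So Theorem 1 compares the retained data with Gaussian block averages of precision $(1-2/K)m$.

Multiplying these averages by $\sqrt{1-2/K}$ gives the block averages of a unit-variance Gaussian sequence whose signal is scaled by $\sqrt{1-2/K}$. By sufficiency, we can generate that sequence and apply $\phi_0$ to it. Theorem 1(b) then gives a test $\phi_k$ of the retained data. Its Type I error is at most $2\varepsilon_0+\delta'$. Its Type II error is at most $2\varepsilon_1+\delta'$ against every change in $\mathcal C$ at a point $\tau\in\mathcal T_k$ with
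$$\Big(1-\frac2K\Big)\frac{\tau(n-\tau)}n|\mu_1-\mu_2|^2\ge\rho^2.\tag{24}$$
Repeat the construction from the right endpoint, and let $\phi$ be the maximum of the resulting tests, of which there are at most $2K$.

**Null term.** A union bound gives $\mathbb E\phi\le2K(2\varepsilon_0+\delta')$.

**Alternative term.** Suppose $t_0\le n/2$; the other case uses the mirrored grids. Since $t_0\ge K$, there is $l\ge0$ with $K2^l\le t_0<K2^{l+1}$. Put $k=\lfloor t_0/2^l\rfloor$ and $\tau=k2^l$. Then $\tau\in\mathcal T_k$ and $0\le t_0-\tau<\tau/K$.

All observations in $(\tau,t_0]$ are discarded, so the retained data have a change exactly at $\tau$. Condition (24) holds because
$$\frac{1-2/K}{1+1/K}(1+\eta)\ge(1-\eta/2)(1+\eta)\ge1.$$
Thus $\mathbb E(1-\phi)\le2\varepsilon_1+\delta'$.

The total error is at most $4K(\varepsilon_0+\varepsilon_1)+\delta$, and $4K\le28/\eta$. $\blacksquare$

## D Auxiliary results

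Throughout, $L$ exceeds a large absolute constant, $R=\sqrt L$ and $\epsilon=e^{-2L}$.

**Lemma 7.** *There are an absolute constant $A\ge1$ and a bounded, positive probability density $\psi$, entire with spectrum in $[-8R,8R]$, such that:*

*(a) $\psi=(\gamma+\epsilon q)/(1+\epsilon)$ for a probability density $q$;*

*(b) $|\psi'(y+w)|\le AR\,\psi(y)$ for real $y$ and complex $|w|\le1/R$;*

*(c) $\psi(y+x)\le\omega(x)\psi(y)$ for real $x$ and $y$, where $\omega(x):=\min\{e^{AR|x|},\,e^{3L}(1+x^2)\}$.*

*Proof.* Fix a smooth even function $\upsilon$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $r$ by $\hat r(\xi)=e^{-\xi^2/2}\{1-\upsilon(\xi/(4R))\}$. Then $r$ is real, $\int r=0$, and $\gamma-r$ has spectrum in $[-8R,8R]$. Integrating the inversion formula by parts twice gives, for $|w|\le1$,
$$(1+y^2)\{|r(y+w)|+|r'(y+w)|\}\lesssim\int_{|\xi|\ge4R}|\xi|^3e^{|\xi|-\xi^2/2}\,d\xi\lesssim\epsilon^2.$$

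The average of two Fejér densities,
$$q_0(y)=\frac{1-\cos y}{2\pi y^2}+\frac{1+\cos y}{2\pi(y-\pi)^2},$$
has spectrum in $[-1,1]$. It satisfies $q_0(y)\asymp(1+y^2)^{-1}$ and $|q_0'(y+w)|\lesssim(1+y^2)^{-1}$ for $|w|\le1$. Hence $q=q_0-r/\epsilon$ is a probability density with the same bounds. Define $\psi$ by (a). It has the stated spectrum because $\gamma+\epsilon q=(\gamma-r)+\epsilon q_0$.

For $|w|\le1/R$, we have $|\gamma'(y+w)|\lesssim(1+|y|)e^{|y|/R}\gamma(y)$. This is $O(R\gamma(y))$ when $|y|\le4R$, and $O(\epsilon/(1+y^2))$ otherwise. This proves (b).

By (b), $\log\psi$ is $AR$-Lipschitz. Moreover, $\epsilon\lesssim(1+y^2)\psi(y)\lesssim1$ and $1+y^2\le2(1+x^2)\{1+(x+y)^2\}$. These facts give (c). $\blacksquare$

Call a positive weight $W$ *admissible* if $W(y+x)\le\omega(x)^3W(y)$ for all real $x$ and $y$.

**Lemma 8.** *There is $\Omega_0\asymp R\log L$, with $\Omega_0\ge16R$, such that the following holds. For every $\Omega\ge\Omega_0$, there is a function $\kappa$ with $\int|\kappa|\le C$ and spectrum in $[-5\Omega,5\Omega]$ such that, for every admissible $W$:*

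*(a) $\|u-\kappa*u\|_W\le C\Omega^{-1}\|u'\|_W$ for all bounded, continuously differentiable $u$;*

*(b) $\|u^{(k)}\|_W\le(C\Omega_0)^k\|u\|_W$ for all $k\ge0$ and all continuous, integrable $u$ with spectrum in $[-\Omega_0,\Omega_0]$.*

*The functions $u$ may take values in any Euclidean space.*

*Proof.* Let $J=\lceil7L\rceil$, $b_j=2eAR/j$ for $j\in[J]$, and $\Omega_0=\sum_jb_j$. With $\operatorname{sinc}x=(\sin x)/x$, put
$$\kappa(x)=\frac{3\Omega}\pi\operatorname{sinc}(3\Omega x)\operatorname{sinc}^2(\Omega x/2)\prod_{j=1}^J\operatorname{sinc}(b_jx).$$
Its Fourier transform is the indicator of $[-3\Omega,3\Omega]$ convolved with a probability measure on $[-2\Omega,2\Omega]$. It therefore equals one on $[-\Omega,\Omega]$ and vanishes outside $[-5\Omega,5\Omega]$.

Let $v=2AR|x|$ and $P(x)=\prod_{j\le J}\min\{1,j/(ev)\}$. We claim that $P\lesssim\omega^{-2}$.

- If $v\le J$, then $P(x)\le e^{1-v}\le e\,\omega(x)^{-2}$.
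- If $v>J$, then $P(x)\le e^{-J}(J/v)^4$ and $\omega(x)^2\le4e^{6L}v^4$. Their product is at most $4J^4e^{-J/7}\lesssim1$.

We have $|\operatorname{sinc}x|\le\min(1,1/|x|)$ and $|\operatorname{sinc}'x|\le2\min(1,1/|x|)$. The claim and the product rule therefore give
$$|\kappa(x)|+\Omega^{-1}|\kappa'(x)|\lesssim\Omega(1+\Omega|x|)^{-3}\omega(x)^{-2}.\tag{25}$$
In particular, $\int|\kappa|\le C$.

Admissibility gives $\|u(\cdot-x)\|_W\le\omega(x)^2\|u\|_W$. Since $\omega$ increases with $|x|$, it also gives $\|u-u(\cdot-x)\|_W\le|x|\omega(x)^2\|u'\|_W$. As $\int\kappa=1$, Minkowski's inequality and (25) prove (a).

For (b), take $\Omega=\Omega_0$. Then $u=\kappa*u$, so $u'=\kappa'*u$, and (25) gives $\|u'\|_W\le C\Omega_0\|u\|_W$. The function $u'$ is again continuous and integrable, with spectrum in the same interval. Iterating proves (b). $\blacksquare$
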